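# The Price of Finite-Dimensional Conjugacy in Robust Gaussian Process Regression

Claude

*Autonomous unpublished manuscript*

## Abstract

Robust and conjugate Gaussian processes (RCGPs) limit the influence of outliers while keeping closed form updates, but they need a good prior mean. We show that a dependence on the prior mean is unavoidable for any method that sees the data through $N$ sample averages fixed in advance, as finite-dimensional conjugate updates do. Suppose that the latent function lies in a Hölder ball of smoothness $s\ge1$ and radius $R$ around the prior mean. Let the inputs be uniform on $[0,1]^d$ with $d\ge2$, and let the noise be Gaussian with standard deviation $\sigma\le R$. Under Huber contamination at level $\varepsilon$, the smallest achievable worst-case asymptotic $L^1$ bias has order
$$\varepsilon\sigma+R\varepsilon^{1+s/d}+RN^{-s/d}+\varepsilon RN^{-1/d}.$$
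The last term is the price of asking for robustness and conjugacy together, and no amount of smoothness reduces it. It persists for Matérn and squared exponential kernels, and for typical draws from these priors. We also find the sharp rate for linear functions of high-dimensional Gaussian inputs, for $2d+2\le N\le e^d$, when only the responses are contaminated, at a small root-mean-square rate $\varepsilon\ge1/N$. There, the RCGP is rate-optimal among methods with polynomially many statistics.

## 1 Introduction

A Gaussian process (GP) with a finite-rank kernel or fixed inducing points reduces a dataset to finitely many sums. These can be accumulated in one pass and merged across machines. For smooth kernels very few are needed (Burt et al., 2019).

Altamirano et al. (2024) showed that this structure is compatible with bounded influence. Their RCGP replaces the likelihood with a weighted score matching loss, which is still quadratic in the latent function. The weights are centred at the prior mean, and the authors list the resulting dependence on that mean as a limitation. Ament et al. (2024) and Laplante et al. (2025) also observe it.

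Could a better weight, a different loss or a richer conjugate family remove this dependence? More generally, how much robustness does conjugacy cost? We determine the cost up to constants in two standard regression settings.

**Existing Work.** Robust conjugate updates are also used in changepoint detection (Altamirano et al., 2023) and simulation-based inference (Bharti et al., 2026). Their robustness guarantees bound the influence of one observation. Laplante et al. (2025) and Ezzerg et al. (2025) re-centre the weights using earlier data, and the latter prove regret bounds for a vanishing fraction of outliers. These works do not show that adaptation is necessary.

For unrestricted estimators in the Gaussian linear model, the contamination error has order $\varepsilon\sigma$, whatever the size of the signal (Gao, 2020). Diakonikolas et al. (2026) refine this when the inputs are clean and the contamination rate is constant.

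Three kinds of negative result are close to ours. The Pitman–Koopman–Darmois theorem restricts exact sufficiency, but does not quantify the loss from an insufficient summary. Chen et al. (2021) construct a design on which convex M-estimators have an error that grows with the signal. Dagan and Feldman (2020) prove lower bounds for classification with non-adaptive statistical queries of limited precision. In contrast, our lower bounds allow arbitrary statistics, known exactly, and any way of processing them.

**Contributions.** Our main result is the four-term rate in the abstract [Theorem 3.1]. For $d\ge2$, its last term remains a lower bound for Matérn and squared exponential kernels, and a weaker polynomial bound holds when only responses are contaminated [Theorem 3.2]. For linear functions of clean high-dimensional Gaussian inputs, $d^\ell$ statistics reduce the dependence on the prior mean by a factor of order only $\sqrt\ell$, for $2\le\ell\le\sqrt d$ and small $\varepsilon\ge d^{-\ell}$ [Theorem 3.3]. We then compare RCGPs with these limits [Proposition 3.4] and pass from population to sample averages for smooth statistics [Proposition 3.5].

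Section 2 defines the problem and Section 3 states the results. All proofs are in Appendix A.

## 2 Background

**Conjugate Generalised Posteriors.** Let $P_f$ be the law of $(x,y)$ when
$$x\sim\nu,\qquad y=f(x)+\sigma\xi,\qquad \xi\sim\mathcal N(0,1),$$
with $\xi$ independent of $x$. A generalised posterior multiplies the prior by $\exp\{-\sum_iL(f;x_i,y_i)\}$. Suppose that
$$L(f;x,y)=\sum_{j=1}^N\varphi_j(x,y)\,\tau_j(f),$$
up to terms involving only $f$ or only the data. The posterior then stays in a finite-dimensional conjugate family, and depends on the data only through $n$ and $\sum_i\varphi(x_i,y_i)$.

We call $\varphi=(\varphi_1,\dots,\varphi_N)$ a *summary* of size $N$. We require only that it is Borel, integrable under each $P_f$ considered, and chosen before seeing the data. It may depend on every parameter of the problem except $f$.

The RCGP with prior mean $m$ and threshold $c$ has, up to a positive factor and a term free of $f$, the loss
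$$W(r)\,\{f(x)-m(x)\}^2-2\{rW(r)-\sigma^2W'(r)\}\{f(x)-m(x)\},\tag{1}$$
where $r=y-m(x)$ and $W(r)=(1+r^2/c^2)^{-1}$. With a kernel of rank $M$, or in its sparse variational form with $M$ fixed inducing points, it has a summary of size $M(M+3)/2$.

**Contamination.** Fix $0<\varepsilon<1/2$. We use two neighbourhoods of $P_f$.

- *Huber contamination* consists of the laws $(1-\varepsilon)P_f+\varepsilon Q$, where $Q$ is any law of $(x,y)$ with $x$ in the input domain.
- *Response contamination* keeps $x\sim\nu$. With probability $\eta(x)$, the response is replaced by a draw from an arbitrary $Q(\cdot\mid x)$. The rate $\eta$ takes values in $[0,1]$ and satisfies $\mathbb E\,\eta(x)^2\le\varepsilon^2$.

In both, outliers may cluster in the input space, and their expected fraction is at most $\varepsilon$.

**Maximal Bias.** As $n\to\infty$, the averaged summary converges to $P\varphi=\mathbb E_P\varphi(x,y)$. Following Huber (1964), we measure robustness by the worst error in this limit. For a class $\mathcal F$, define
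$$B_N=\inf_{\varphi}\ \inf_{T}\ \sup_{f\in\mathcal F}\ \sup_{P}\ \|T(P\varphi)-f\|_{L^1(\nu)}.$$
Here $\varphi$ has size $N$, and $T$ is any map from $\mathbb R^N$ to functions. The law $P$ ranges over the Huber contaminations of $P_f$ under which $\varphi$ is integrable. We write $B_N^{y}$ for the same quantity under response contamination.

Throughout, $\mathcal F$ is a ball of radius $R$ around $m$, so that $R$ measures how wrong the prior mean may be. We assume $0<\sigma\le R$, and write $\asymp$ for equality up to constant factors.

## 3 Main Results

We treat smooth functions in fixed dimension first, then high dimension, and finally the RCGP itself.

**Smooth Functions.** Let $C^s$ denote the usual Hölder space, with $C^1$ read as the Lipschitz functions.

**Theorem 3.1.** *Let $d\ge2$ and $s\ge1$. Let $\nu$ be uniform on $[0,1]^d$ and $\mathcal F=\{f:\|f-m\|_{C^s}\le R\}$. For all $N\ge1$,*
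$$B_N\asymp\varepsilon\sigma+R\varepsilon^{1+s/d}+RN^{-s/d}+\varepsilon RN^{-1/d},$$
*with constants depending only on $d$ and $s$.*

The first two terms are the cost of contamination alone, and are incurred even when $P$ is known. The third is the cost of a finite summary alone. The fourth arises only when both are present.

For $s>1$, the fourth term exceeds the third once $N>\varepsilon^{-d/(s-1)}$. From then on, extra statistics help no faster than they would for Lipschitz functions. In particular, a bias of order $\varepsilon\sigma$ requires at least of order $(R/\sigma)^d$ statistics, for every $s$.

**Matérn and Squared Exponential Kernels.** The obstruction also affects the functions that a GP prior considers typical. Call $f$ and $f'$ *confusable* for $\varphi$ if $P_f$ and $P_{f'}$ have contaminations $P$ and $P'$ with $P\varphi=P'\varphi$.

**Theorem 3.2.** *Let $d\ge2$, let $\nu$ be uniform on $[0,1]^d$, and let $k$ be a Matérn or squared exponential kernel. Let $\mathcal F$ be the ball of radius $R$ around $m$ in the reproducing kernel Hilbert space (RKHS) of $k$. There is $c=c(d,k)>0$ such that, for all $N\ge1$:*

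*(a) $B_N\ge c\,\varepsilon RN^{-1/d}$.*

*(b) $B_N^y\ge c\,\varepsilon R\,(\varepsilon^2/N^3)^{1/d}$.*

*(c) Let $\varphi$ have size $N$ and be $P_f$-integrable whenever $f-m$ is continuous. With probability at least $0.9$, a draw $f\sim\mathcal{GP}(m,R^2k)$ is confusable under Huber contamination with some $f'$ satisfying $\inf_x|f'(x)-f(x)|\ge c\,\varepsilon RN^{-1/d}$.*

Without outliers, the statistics $(y-m(x))p(x)$, with $p$ a polynomial, recover the squared exponential ball to accuracy $CR\exp(-cN^{1/d})$. Any fixed fraction of outliers therefore turns this rate into one that is at best polynomial.

**High-Dimensional Inputs.** The constants above depend on $d$. The next result is uniform in $d$ and leaves the inputs uncontaminated. Write $D_\ell=\binom{d+\ell}{\ell}$.

**Theorem 3.3.** *There are absolute constants $c,C,d_0,\varepsilon_0>0$ with the following property. Let $d\ge d_0$, $\varepsilon\le\varepsilon_0$, $\nu=\mathcal N(0,I_d)$ and $\mathcal F=\{m+\langle\theta,\cdot\rangle:|\theta|\le R\}$. For every integer $\ell\ge1$:*

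*(a) If $N/\varepsilon\le D_\ell^{\,c}$, then $B_N^y\ge c\,\varepsilon(\sigma+R/\sqrt\ell)$.*

*(b) If $N\ge2D_\ell$, then $B_N^y\le C\varepsilon(\sigma+R/\sqrt\ell)$.*

*Consequently, for $\max\{2d+2,1/\varepsilon\}\le N\le e^d$,*
$$B_N^y\asymp\varepsilon\left(\sigma+R\sqrt{\frac{\log(ed/\log N)}{\log N}}\right).\tag{2}$$

In this range, polynomially many statistics leave a bias of order $\varepsilon R$. Even $e^d$ statistics leave at least order $\varepsilon R/\sqrt d$.

**Consequences for RCGPs.** An RCGP with a kernel of infinite rank has no finite summary. Part (a) below treats the minimiser of its population loss over all functions. Part (b) treats the linear kernel.

**Proposition 3.4.** *(a) Consider a loss $a(x,y)f(x)^2-2b(x,y)f(x)$ with $a>0$, where $a$ and $b$ have finite conditional means under each $P_f$. Its pointwise population minimiser has worst-case bias at least $\varepsilon\operatorname{diam}_{L^1(\nu)}(\mathcal F)/5$ in both contamination models.*

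*(b) In the setting of Theorem 3.3, with any $R>0$, take the RCGP with linear kernel and threshold $R+\sigma$. Under response contamination, its posterior mean for $\theta$ converges to a point within $C\varepsilon(\sigma+R)$ of the truth.*

By Theorem 3.3, the RCGP is optimal up to a factor $O(\sqrt\ell)$ among summaries of size $d^\ell$, for $2\le\ell\le\sqrt d$ and $\varepsilon\ge d^{-\ell}$. Changing its weight function cannot improve the rate.

Re-centring can. Use the limiting posterior mean as the next prior mean, and its error bound as the next radius. If $C\varepsilon\le1/2$, part (b) gives an error of at most $(C\varepsilon)^jR+2C\varepsilon\sigma$ after $j$ passes. So in this setting the cost comes from fixing the statistics in advance.

**From Population to Sample Averages.** An estimator might try to extract information from the fluctuations of the sample average. For smooth statistics, the lower bounds survive with $N$ roughly squared.

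**Proposition 3.5.** *In any of the settings above, let $\varphi$ have size $N$, be continuously differentiable, and be square integrable under each $P_f$. Let $\beta$ be the value of $B_{N(N+3)/2}$ at level $\varepsilon/2$. Any estimators $\hat f_n$ that are measurable functions of $\sum_{i\le n}\varphi(x_i,y_i)$ satisfy*
$$\liminf_{n\to\infty}\ \sup_{f,P}\ P^{\otimes n}\big(\|\hat f_n-f\|_{L^1(\nu)}\ge\beta/4\big)\ge\tfrac12.$$
*The same holds for response contamination, with $B^y$ in place of $B$.*

**Interpretation.** A bounded statistic can detect a shift of $f$ by $\delta$ despite contamination only if it oscillates in $y$ at a frequency $\omega\gtrsim\varepsilon/\delta$. On clean data it then picks up the phase $e^{i\omega f(x)}$. As the unknown slope of $f$ varies, these phases run through about $(\omega R)^d$ nearly orthogonal functions of $x$. A summary can follow only about $N$ of them, which forces $\delta\gtrsim\varepsilon RN^{-1/d}$. Affine functions already cause the problem, which is why smoothness does not help.

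## 4 Conclusion

Conjugacy is compatible with bounded influence. In the settings studied here, however, a fixed finite-dimensional conjugate update cannot attain the optimal contamination bias unless its prior mean is good or its dimension is large. Theorems 3.1 and 3.3 quantify this trade-off sharply.

**Limitations and future work.** Our lower bounds do not cover statistics tuned on the data, such as learned inducing points, or losses built from pairs of observations (Matsubara et al., 2022). The upper bounds in Theorems 3.1 and 3.3 use explicit summaries, but we do not claim that they can be decoded efficiently or by a Gaussian posterior. We do not know the sharp exponent in Theorem 3.2(b). For $d=1$, our argument gives only $\varepsilon^2R/N$ in place of the last term of Theorem 3.1.

## References

- Altamirano, M., Briol, F.-X., and Knoblauch, J. (2023). Robust and scalable Bayesian online changepoint detection. *ICML*.
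- Altamirano, M., Briol, F.-X., and Knoblauch, J. (2024). Robust and conjugate Gaussian process regression. *ICML*. arXiv:2311.00463.
- Ament, S., et al. (2024). Robust Gaussian processes via relevance pursuit. *NeurIPS*.
- Bally, V. and Caramellino, L. (2016). Asymptotic development for the CLT in total variation distance. *Bernoulli*, 22.
- Bertsekas, D. and Shreve, S. (1978). *Stochastic Optimal Control: The Discrete-Time Case*.
- Bharti, A., Dellaporta, C., Hikida, Y., and Briol, F.-X. (2026). Amortised and provably-robust simulation-based inference. arXiv:2602.11325.
- Brudnyi, Y. and Ganzburg, M. (1973). On an extremal problem for polynomials in $n$ variables. *Math. USSR Izvestiya*, 7.
- Burt, D., Rasmussen, C., and van der Wilk, M. (2019). Rates of convergence for sparse variational Gaussian process regression. *ICML*.
- Chen, M., Gao, C., and Ren, Z. (2018). Robust covariance and scatter matrix estimation under Huber's contamination model. *Annals of Statistics*, 46.
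- Chen, S., Koehler, F., Moitra, A., and Yau, M. (2021). Online and distribution-free robustness: regression and contextual bandits with Huber contamination. *FOCS*.
- Dagan, Y. and Feldman, V. (2020). Interaction is necessary for distributed learning with privacy or communication constraints. *STOC*.
- DeVore, R., Howard, R., and Micchelli, C. (1989). Optimal nonlinear approximation. *Manuscripta Mathematica*, 63.
- Diakonikolas, I., Kane, D., and Stewart, A. (2017). Statistical query lower bounds for robust estimation of high-dimensional Gaussians and Gaussian mixtures. *FOCS*.
- Diakonikolas, I., Gao, C., Kane, D., Pensia, A., and Xie, D. (2026). Robust regression with adaptive contamination in response: optimal rates and computational barriers. arXiv:2604.04228.
- Ezzerg, A., Bogunovic, I., and Knoblauch, J. (2025). Robust Bayesian optimisation with unbounded corruptions. arXiv:2511.15315.
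- Gao, C. (2020). Robust regression via multivariate regression depth. *Bernoulli*, 26.
- Huber, P. (1964). Robust estimation of a location parameter. *Annals of Mathematical Statistics*, 35.
- Janson, S. (1997). *Gaussian Hilbert Spaces*.
- Kimmel, S., Low, G. H., and Yoder, T. (2015). Robust calibration of a universal single-qubit gate set via robust phase estimation. *Physical Review A*, 92.
- Laplante, W., Altamirano, M., Duncan, A., Knoblauch, J., and Briol, F.-X. (2025). Robust and conjugate spatio-temporal Gaussian processes. arXiv:2502.02450.
- Matsubara, T., Knoblauch, J., Briol, F.-X., and Oates, C. (2022). Robust generalised Bayesian inference for intractable likelihoods. *JRSS B*, 84.
- Natterer, F. (1986). *The Mathematics of Computerized Tomography*.
- Steinwart, I., Hush, D., and Scovel, C. (2006). An explicit description of the reproducing kernel Hilbert spaces of Gaussian RBF kernels. *IEEE Transactions on Information Theory*, 52.

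---

# Supplementary Materials

## Notation

- Replacing $y$ by $y-m(x)$, we assume $m=0$. Constants $c,C$ may change between lines.
- $V$ is the span of $1,\varphi_1,\dots,\varphi_N$. For $g\in V$, we write $\bar g(x,v)=\mathbb E\,g(x,v+\sigma\xi)$.
- $M_g(x)=\sup_yg(x,y)-\inf_yg(x,y)$. This function is universally measurable, and near-optimal values of $y$ can be selected measurably (Bertsekas and Shreve, 1978, Chapter 7).
- $\kappa$ is a fixed even Schwartz function whose Fourier transform takes values in $[0,1]$ and equals $1$ on $[-1,1]$. The operator $K_\Omega$ is convolution with $\kappa_\Omega(v)=\Omega\kappa(\Omega v)$.

## A Proofs of Theoretical Results

### A.1 Auxiliary Results

Let $\Delta(\varphi)$ be the supremum of $\|f-f'\|_{L^1(\nu)}$ over confusable pairs in $\mathcal F$. The best worst-case bias achievable with $\varphi$ lies between $\Delta(\varphi)/2$ and $\Delta(\varphi)$. The lower bound is the triangle inequality. For the upper bound, let $T$ return any element of $\mathcal F$ compatible with $P\varphi$. It therefore suffices to study confusable pairs.

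**Lemma A.1.** *(i) If $|P_fg-P_{f'}g|\le\varepsilon$ for all $g\in V$ with $|g|\le1$, then $f,f'$ are confusable under Huber contamination.*

*(ii) Let $\varepsilon/4\le\eta\le1$ and $\mathbb E\eta^2\le\varepsilon^2$. Suppose that every $g\in V$ with $\mathbb EM_g<\infty$ satisfies*
$$\big|\mathbb E\big[(1-\eta(x))\{\bar g(x,f(x))-\bar g(x,f'(x))\}\big]\big|\le\tfrac12\mathbb E[\eta M_g].\tag{3}$$
*Then $f,f'$ are confusable under response contamination.*

*Proof.* Let $S\subset\mathbb R^N$ be convex and non-empty, with width $w(a)=\sup_{u,u'\in S}\langle a,u-u'\rangle$. Suppose that $|\langle a,v\rangle|\le w(a)/2$ for all $a$. By separation, $2v$ is in the closure of $S-S$. This set is convex and symmetric, so $0$ is in its relative interior. Hence $v\in S-S$.

For (i), take $S=\{\varepsilon Q\varphi:Q\text{ finitely supported}\}$ and $v=(1-\varepsilon)(P_f-P_{f'})\varphi$. For $g=\langle a,\varphi\rangle$, the width is $\varepsilon(\sup g-\inf g)$. If this is finite, centring and rescaling $g$ gives $|\langle a,v\rangle|\le w(a)/2$. So $v=\varepsilon Q'\varphi-\varepsilon Q\varphi$ for some $Q,Q'$, as required.

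For (ii), let $S$ consist of the vectors $\mathbb E[\eta(x)\int\varphi(x,y)Q(dy\mid x)]$, over kernels that make $\varphi$ integrable. Its width is $\mathbb E[\eta M_g]$. To see this, use point masses at near-maximisers and near-minimisers of $g(x,\cdot)$ wherever $|\varphi|\le j$ at both points, use the clean kernel of $f$ elsewhere, and let $j\to\infty$. The width is infinite when $\mathbb EM_g=\infty$. Now apply the first paragraph to the difference of the two clean contributions. ∎

**Lemma A.2.** *Put $\Lambda=4N/\varepsilon^2$. There are a set $E$ with $\nu(E)\le\varepsilon^2/4$ and at most $N$ functions $g_j$ such that $\mathbb E\sup_y|g_j|\le1$ and $|g_j|\le\Lambda$ for $x\notin E$. Moreover, every $g\in V$ with $\mathbb EM_g<\infty$ satisfies, for almost all $x$ and all $y$,*
$$g(x,y)-g(x,0)=\sum_jc_jg_j(x,y),\qquad|c_j|\le\mathbb EM_g.$$

*Proof.* The map $g\mapsto\mathbb EM_g$ is a seminorm on the subspace where it is finite. The quotient by its kernel has dimension at most $N$. By Auerbach's lemma, it has a basis of unit vectors whose coordinate functionals have norm one. Choose representatives and subtract their values at $y=0$ to obtain the $g_j$. Take $E=\{\sum_j\sup_y|g_j|>\Lambda\}$ and apply Markov's inequality. ∎

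The next lemma rests on the classical smoothing property of the Radon transform (Natterer, 1986).

**Lemma A.3.** *Let $d\ge2$, $A\ge1$, $\Omega\ge1$ and $0<\delta\le1$. Let $(t,\theta)$ be uniform on $[-A,A]^{d+1}$. For bounded Borel $h$ on $[0,1]^d\times\mathbb R$, put*
$$\mathcal Dh=\int_{[0,1]^d}\big\{h(x,t+\delta+\langle\theta,x\rangle)-h(x,t+\langle\theta,x\rangle)\big\}\,dx.$$
*Then $\mathcal D=\mathcal D_0+\mathcal D_1$, where both parts are linear and*
$$|\mathcal D_0h|\le C\delta\Omega\int\sup_v|h(x,v)|\,dx,\qquad\mathbb E(\mathcal D_1h)^2\le C\delta^2\Omega^{2-d}\|h\|_A^2.$$
*Here $\|\cdot\|_A$ is the $L^2$ norm on $[0,1]^d\times\{|v|\le(d+2)A\}$, and $C=C(d,A)$.*

*Proof.* Set $h=0$ for $|v|>(d+2)A$, which does not change $\mathcal Dh$. With $K_\Omega$ acting on $v$, define $\mathcal D_0h=\mathcal DK_\Omega h$ and $\mathcal D_1h=\mathcal D(I-K_\Omega)h$. The first bound follows from $\|\kappa_\Omega'\|_1=\Omega\|\kappa'\|_1$.

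Regard $\mathcal D_1h$ as a function on $\mathbb R^{d+1}$. Its Fourier transform in $t$ is
$$(e^{i\omega\delta}-1)\{1-\hat\kappa(\omega/\Omega)\}\int\hat h(x,\omega)e^{i\omega\langle\theta,x\rangle}dx.$$
By Plancherel's theorem in $\theta$, the last integral has squared $L^2(d\theta)$ norm $(2\pi/|\omega|)^d\int|\hat h(x,\omega)|^2dx$. Plancherel's theorem in $t$ then gives
$$\int(\mathcal D_1h)^2\,dt\,d\theta\le C\|h\|_A^2\sup_{|\omega|\ge\Omega}\frac{\min(\delta^2\omega^2,4)}{|\omega|^d}.\tag{4}$$
For $d\ge2$, the supremum is at most $\delta^2\Omega^{2-d}$. ∎

**Lemma A.4.** *In the setting of Lemma A.3, let $\nu$ be uniform and fix Borel functions $f_0,b_0$. Put $f=f_0+b_0\cdot(t+\langle\theta,x\rangle)$ and $f'=f+\delta b_0$. Then*
$$\mathbb E\sup_{g\in V,\,|g|\le1}|P_fg-P_{f'}g|\le C(d,A)\,\delta N^{1/d}.$$

*Proof.* For bounded $g\in V$, put $h_g(x,v)=\bar g(x,f_0(x)+b_0(x)v)$, so that $P_{f'}g-P_fg=\mathcal Dh_g$. These functions form a space of dimension at most $N+1$. Choose a basis consisting of $\|\cdot\|_A$-orthonormal functions $h_j$ and functions of norm zero. Almost surely, $\mathcal D_1$ vanishes on the latter.

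If $|g|\le1$, then $|h_g|\le1$ and $\|h_g\|_A\le C$. By Cauchy–Schwarz, $|\mathcal D_1h_g|\le C\{\sum_j(\mathcal D_1h_j)^2\}^{1/2}$ simultaneously for all such $g$. The expected supremum is thus at most $C\delta(\Omega+\sqrt{N+1}\,\Omega^{1-d/2})$. Take $\Omega=N^{1/d}$. ∎

For $d=1$, the supremum in (4) is at most $2\delta$. With $\Omega=1$, the bound becomes $C\sqrt{N\delta}$, which yields the rate mentioned in Section 4.

### A.2 Proof of Theorem 3.1

Rescale so that $R=1$.

**Lower bound.** It suffices to obtain each term separately.

Two laws within total variation distance $\varepsilon$ have a common Huber contamination (Chen et al., 2018). Comparing $f=0$ with the constant $\varepsilon\sigma$ gives the first term. Comparing it with a smooth bump of height $c\varepsilon^{s/d}$ on a cube of volume $\varepsilon$ gives the second.

The third term uses the antipodal argument of DeVore et al. (1989). Take $2N+1$ disjoint bumps of width $h\asymp N^{-1/d}$ and height $ch^s$, so that all combinations with coefficients in $[-1,1]$ lie in $\mathcal F$. Let $U$ be a $(2N+1)\times(N+1)$ matrix in which any $N+1$ rows are independent. For a unit vector $v$, at least $N+1$ entries of $Uv$ are non-zero. By compactness, we can scale $U$ so that at least $N+1$ entries always have modulus at least one.

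Let $f_v$ have as coefficients the entries of $Uv$, clipped to $[-1,1]$. Then $f_{-v}=-f_v$ and $\|f_v\|_1\ge ch^s$. The densities of the $P_{f_v}$ are dominated by a multiple of the sum of the densities at the vertices of the coefficient cube. Hence $v\mapsto P_{f_v}\varphi$ is continuous from $S^N$ to $\mathbb R^N$. By the Borsuk–Ulam theorem, it agrees at some pair $v,-v$.

For the fourth term, apply Lemma A.4 with $A=1$, $f_0=0$, and $b_0$ a constant small enough that $f,f'\in\mathcal F$. With $\delta=c\varepsilon N^{-1/d}$, some realisation satisfies Lemma A.1(i).

**Upper bound.** Any $u$ with $\|u\|_{C^s}\le2$ has the following two properties, with $C_0\ge1$.

- (F1) If $\nu(|u|>\lambda)\le w$, then $\|u\|_\infty\le C_0(\lambda+w^{s/d})$.
- (F2) On a cube $I$ of side $H$, the Lipschitz constant of $u$ is at most $C(H^{-1-d}\int_I|u|+H^{s-1})$.

Both follow by replacing $u$ with its Taylor polynomial on a cube. For (F2), use the equivalence of norms on polynomials of bounded degree. For (F1), we may assume $w\le1/2$ and take a cube of volume $2w$ containing any given point. We then use the Remez inequality (Brudnyi and Ganzburg, 1973): a polynomial of bounded degree that is bounded by $\lambda'$ on half of a cube's volume is bounded by $C\lambda'$ on the cube.

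*The summary.* We use dyadic frequencies, as in phase estimation (Kimmel et al., 2015). Let $C_1\ge1$ be such that every $u$ as above varies by at most $C_12^{-j}$ on dyadic cells of side $2^{-j}$. Put
$$a_j=\max\{8C_0C_12^{-j},\sigma\}.$$
The claim is trivial for $N<4$. Otherwise, let $J$ be maximal with $4\cdot2^{Jd}\le N$. The summary consists of the real and imaginary parts of $\mathbf 1_I(x)e^{iy/a_j}$, for $0\le j\le J$ and all cells $I$ of side $2^{-j}$. Its size is at most $N$.

Let $f,f'$ be confusable and put $u=f-f'$. The noise multiplies the clean expectations by $e^{-\sigma^2/(2a_j^2)}\ge e^{-1/2}$. So at each level,
$$\sum_I\Big|\int_I(e^{if/a_j}-e^{if'/a_j})\Big|\le\frac{2\varepsilon e^{1/2}}{1-\varepsilon}\le7\varepsilon.$$
The integrand equals $2ie^{i(f+f')/(2a_j)}\sin(u/(2a_j))$, and the exponential's phase varies by at most $1/8$ on a cell.

Call a cell at level $j$ *good* if $u$ has no zero in it and $|u|\le a_j$ throughout it. On a good cell, the integral has modulus at least $\int_I|u|/(2a_j)$. The union $G_j$ of the good cells therefore satisfies
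$$\int_{G_j}|u|\le14\varepsilon a_j.\tag{5}$$
Note that $G_j$ contains every point with $C_12^{-j}<|u(x)|\le a_j/2$.

*The largest scale.* Let $j\le J$ be maximal with $\|u\|_\infty\le a_j/2$. It exists because $a_0\ge8$. Suppose that $j<J$, so that $\|u\|_\infty>a_j/4$. The set $\{|u|>a_j/(8C_0)\}$ lies in $G_j$, so by (5) it has measure at most $112C_0\varepsilon$. Then (F1) gives $a_j/4\le a_j/8+C\varepsilon^{s/d}$. In either case,
$$a_j\le a_J+C\varepsilon^{s/d}\le C(\sigma+N^{-1/d}+\varepsilon^{s/d}).\tag{6}$$

*Summing over scales.* A point with $|u(x)|>a_J/2$ satisfies $a_{i+1}/2<|u(x)|\le a_i/2$ for some $j\le i<J$, and so lies in $G_i$. For these indices $a_i=8C_0C_12^{-i}$, so the bounds (5) sum geometrically. Every other point lies in $G_J$ or in the union $Z$ of the level-$J$ cells that contain a zero of $u$. Hence
$$\|u\|_1\le C\varepsilon a_j+\int_Z|u|.$$

Put $h=2^{-J}$. On a cell of $Z$, $|u|$ is at most $\sqrt d\,h$ times its Lipschitz constant there. Summing (F2) over dyadic cubes of side $H\ge h$ gives
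$$\int_Z|u|\le Ch\,(H^{-1}\|u\|_1+H^{s-1}).$$
Take $H$ to be a large constant multiple of $h$, so that the first term is at most $\|u\|_1/2$. This yields $\|u\|_1\le C(\varepsilon a_j+h^s)$. If that choice has $H>1$, the same bound is trivial. Combining with (6) completes the proof. ∎

### A.3 Proof of Theorem 3.2

The RKHS contains $b,x_1b,\dots,x_db$ for some continuous $b$ with $\inf b>0$. For a Matérn kernel, the RKHS is a Sobolev space and we take $b=1$. For the squared exponential kernel with length scale $l$, take $b(x)=e^{-|x|^2/(2l^2)}$ (Steinwart et al., 2006).

**Part (a).** Apply Lemma A.4 with $A=1$, $f_0=0$ and $b_0=cRb$, where $c$ is small enough that $f,f'\in\mathcal F$. Conclude by Lemma A.1(i), with $\delta=c\varepsilon N^{-1/d}$.

**Part (b).** Use the same family of pairs, and take $E$ and $g_j$ from Lemma A.2. Let $\eta=1$ on $E$ and $\eta=\varepsilon/2$ elsewhere, so that $\mathbb E\eta^2\le\varepsilon^2$.

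Put $h_j(x,v)=\mathbf 1_{E^c}(x)\bar g_j(x,b_0(x)v)$. Then $\|h_j\|_A^2\le C\Lambda$. Given $g$, the function $h=\sum_jc_jh_j$ satisfies $\sup_v|h(x,v)|\le M_g(x)$ almost everywhere. The left side of (3) is therefore at most
$$|\mathcal Dh|\le\Big(C\delta\Omega+\sum_j|\mathcal D_1h_j|\Big)\mathbb EM_g.$$
The sum does not depend on $g$, and its expectation is at most $CN\sqrt\Lambda\,\delta\Omega^{1-d/2}$. With $\Omega=(N^3/\varepsilon^2)^{1/d}$, this is at most $C\delta\Omega$. So (3) holds for some $(t,\theta)$ when $\delta=c\varepsilon/\Omega$.

**Part (c).** Project the GP onto the span of $b,x_1b,\dots,x_db$ in its RKHS. This writes $f=f_0+Rb\cdot(t+\langle\theta,x\rangle)$, where $(t,\theta)$ is a non-degenerate Gaussian vector independent of $f_0$. Choose $A$ so that this vector lies in $[-A,A]^{d+1}$ with probability at least $0.95$. On this cube, its density is at most a constant times the uniform density.

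Condition on $f_0$, and apply Lemma A.4 and Markov's inequality with $\delta=c\varepsilon N^{-1/d}$. For small $c$, the probability that $(t,\theta)$ is in the cube and the hypothesis of Lemma A.1(i) fails is at most $0.05$. Thus $f$ is confusable with $f+\delta Rb$ with probability at least $0.9$. ∎

### A.4 Proof of Theorem 3.3

The lower bound combines a Bernstein inequality for the Gaussian weight, in the style of Freud, with the random direction method of Diakonikolas et al. (2017).

Assume $d\ge20$. Let $e,e'$ be independent uniform unit vectors in $\mathbb R^{d-1}$, and put $\lambda_q=\mathbb E|\langle e,e'\rangle|^q$. This sequence is decreasing, and
$$\lambda_{2j}=\prod_{i=0}^{j-1}\frac{2i+1}{d-1+2i}\le\binom{\lfloor(d-3)/2\rfloor+j}{j}^{-1}.$$
In particular, $\lambda_q\le Cq^{-8}$. Also, $\log\binom{a+b}{b}\asymp b\log(1+a/b)$ for $a\ge b\ge1$, and $\lambda_1\le\lambda_2^{1/2}$. It follows that, for an absolute $c_1>0$,
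$$\sum_{q>\ell}\sqrt{(q+1)\lambda_q}\le C\lambda_\ell^{1/4}\le CD_\ell^{-c_1}.\tag{7}$$

**Lemma A.5.** *Let $z\sim\mathcal N(0,I_{d-1})$ and $t\in\mathbb R$. Let $u_1,\dots,u_N$ be Borel functions of $(z,y)$ bounded by $\Lambda$. There is $Y=Y(e)\ge0$ with $\mathbb EY\le C|t|N\Lambda D_\ell^{-c_1}$ such that, almost surely, every $u=\sum_jc_ju_j$ satisfies*
$$\big|\mathbb E_z[u(z,\langle e,z\rangle+t)-u(z,\langle e,z\rangle-t)]\big|\le C|t|\sqrt\ell\,\mu+Y\max_j|c_j|,$$
*where $\mu=\mathbb E_z\sup_y|u(z,y)|$.*

*Proof.* Let $\gamma$ be the standard normal density and $H_q$ the orthonormal Hermite polynomials. Put $a_q(y)=\mathbb E_z[u(z,y)H_q(\langle e,z\rangle)]$, and define $a_{j,q}$ likewise from $u_j$. The functions $H_q(\langle e,\cdot\rangle)$ have Gram kernel $\langle e,e'\rangle^q$. Schur's test therefore gives
$$\mathbb E_e\,a_{j,q}(y)^2\le\lambda_q\Lambda^2.\tag{8}$$

Almost surely,
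$$\mathbb E_z\,u(z,\langle e,z\rangle+t)=\sum_q\int a_q(y)(\gamma H_q)(y-t)\,dy.\tag{9}$$
To justify this, first apply the Ornstein–Uhlenbeck operator with correlation $\rho<1$ in $z$. It multiplies $a_q$ by $\rho^q$, and the identity then follows from Mehler's formula. Now let $\rho\uparrow1$. The right side converges in $L^1(de)$ by (7) and (8). So does the left side, because the smoothed functions converge boundedly in measure and $(z,\langle e,z\rangle+t)$ has a density when $e$ is random.

Take the difference of (9) at $t$ and $-t$. Split $\gamma H_q=K_\Omega(\gamma H_q)+r_q$, where $\Omega=C_2\sqrt\ell$.

*Low frequencies.* By Parseval's identity, the terms containing $K_\Omega$ sum to
$$\int\mathbb E_z\big[u(z,y)\{\kappa_\Omega(y-t-\langle e,z\rangle)-\kappa_\Omega(y+t-\langle e,z\rangle)\}\big]dy.$$
This has modulus at most $2|t|\Omega\|\kappa'\|_1\mu$.

*High frequencies.* The remaining terms are bounded by $\sum_q\int|a_q|\pi_q$, where $\pi_q(y)=|r_q(y-t)-r_q(y+t)|$. Note that $\int\pi_q\le2|t|\|r_q'\|_1$.

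Let $\tilde K$ be convolution with the $\Omega$-rescaling of a Schwartz function with integral one and spectrum in $[-1,1]$. Then $I-K_\Omega=(I-K_\Omega)(I-\tilde K)^i$ and $\|(I-\tilde K)v\|_1\le(C/\Omega)\|v'\|_1$. This gives Jackson's inequality
$$\|(I-K_\Omega)v\|_1\le C(C/\Omega)^i\|v^{(i)}\|_1.$$
Moreover, $(\gamma H_q)^{(i)}=\pm\sqrt{(q+i)!/q!}\,\gamma H_{q+i}$, whose $L^1$ norm is at most $(q+i)^{i/2}$. Hence $\|r_q'\|_1\le C\sqrt{q+1}$ for all $q$. For a large absolute $C_2$, we also have
$$\sum_{q\le\ell}\|r_q'\|_1\le C(\ell+1)(C/\Omega)^\ell(2\ell+1)^{(\ell+1)/2}\le3^{-\ell}.\tag{10}$$

The series $\sum_qa_q(y)H_q$ is the conditional expectation of $u(z,y)$ given $\langle e,z\rangle$. Its $L^1(\gamma)$ norm is therefore at most $\mu$. Gaussian hypercontractivity gives $\|p\|_{L^2(\gamma)}\le3^\ell\|p\|_{L^1(\gamma)}$ for polynomials of degree at most $\ell$ (Janson, 1997, Chapter 5). Applying this to the truncated series, we get for $q\le\ell$,
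$$|a_q(y)|\le3^\ell\Big(\mu+\sum_{i>\ell}|a_i(y)|\Big).$$
By (10), the high-frequency terms are at most $2|t|\mu+Y\max_j|c_j|$, where
$$Y=\sum_j\sum_{i>\ell}\int|a_{j,i}(y)|\Big(\pi_i(y)+3^\ell\sum_{q\le\ell}\pi_q(y)\Big)dy.$$
The bound on $\mathbb EY$ follows from (7), (8) and (10). ∎

**Part (a).** Rescale so that $R=2$, and write $x=(z,b)$ with $b$ the last coordinate. For $0<\delta\le1$, consider
$$f_\pm(x)=\langle e,z\rangle\pm\delta b.$$
Take $E$ and $g_j$ from Lemma A.2. Put $\eta_0(b)=\min\{1,\varepsilon(1+|b|)/4\}$. Let $\eta=1$ on $E$ and $\eta=\eta_0(b)$ elsewhere. Then $\eta\ge\varepsilon/4$ and $\mathbb E\eta^2\le\varepsilon^2$.

For each $b$, apply Lemma A.5 with $t=\delta b$ and $u_j(z,y)=\mathbf 1_{E^c}(z,b)\bar g_j(z,b,y)$. This gives jointly measurable variables $Y_b(e)$. If $N/\varepsilon\le D_\ell^{c_1/2}$, then $N\Lambda D_\ell^{-c_1}\le4$. By Fubini's theorem, we can fix $e$ so that the lemma's conclusion holds for almost every $b$ and $\mathbb E_bY_b\le C\delta$.

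The left side of (3) is then at most
$$C\delta\sqrt\ell\,\mathbb E\big[\mathbf 1\{\eta_0(b)<1\}\,|b|\,M_g(x)\big]+C\delta\,\mathbb EM_g\le\frac{C\delta\sqrt\ell}{\varepsilon}\,\mathbb E[\eta M_g].$$
So $f_+$ and $f_-$ are confusable for $\delta=c\varepsilon/\sqrt\ell$.

For the term $\varepsilon\sigma$, compare the functions $\pm\varepsilon\sigma b$. Their conditional response laws are at total variation distance $v(x)\le\varepsilon|b|$. Contaminate each at rate $v/(1+v)$ with the normalised excess of the other. The resulting laws coincide.

**Part (b).** The summary consists of the real and imaginary parts of $p(x)e^{i\omega y}$. Here $p$ runs over a basis of the polynomials of degree at most $\ell$, and $\omega\le1/\sigma$ is chosen below. Its size is $2D_\ell$.

Let $\theta,\theta'$ be confusable. Put $\alpha=\omega\theta$, $\alpha'=\omega\theta'$ and $u(x)=e^{i\langle\alpha,x\rangle}-e^{i\langle\alpha',x\rangle}$. Let $\Pi_\ell$ be the projection in $L^2(\nu)$ onto polynomials of degree at most $\ell$. Contamination moves the mean of $p(x)e^{i\omega y}$ by at most $2\mathbb E[\eta|p|]\le2\varepsilon\|p\|_2$. Consequently,
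$$\|\Pi_\ell u\|_2\le4e^{1/2}\varepsilon.\tag{11}$$

We have $\|u\|_2^2=2(1-e^{-|\alpha-\alpha'|^2/2})$ and $|\alpha-\alpha'|\le2\omega R$. Hence
$$\|\nabla u\|_2\le|\alpha-\alpha'|+|\alpha'|\,\|u\|_2\le C(1+\omega R)\|u\|_2.$$
The Hermite expansion gives $\|u-\Pi_\ell u\|_2^2\le\|\nabla u\|_2^2/(\ell+1)$.

Suppose that $\ell$ exceeds a large absolute constant $\ell_0$, and take $\omega=\min\{1/\sigma,c\sqrt\ell/R\}$. Then $\|u\|_2\le2\|\Pi_\ell u\|_2\le C\varepsilon$. For $\varepsilon\le\varepsilon_0$, this forces $|\alpha-\alpha'|\le C\varepsilon$. So $|\theta-\theta'|\le C\varepsilon/\omega$, as required.

For $\ell\le\ell_0$, take $\omega=1/(2R)$. The linear Hermite coefficients give
$$\|\Pi_1u\|_2\ge\big|\alpha e^{-|\alpha|^2/2}-\alpha'e^{-|\alpha'|^2/2}\big|\ge c|\alpha-\alpha'|,$$
because $|\alpha|,|\alpha'|\le1/2$. Now use (11).

**The rate (2).** Let $\ell$ be maximal with $2D_\ell\le N$. In the stated range, $1\le\ell\le d$ and $\log N\asymp\ell\log(ed/\ell)$. Thus $\ell\asymp\log N/\log(ed/\log N)$. The binomial estimate above also gives $N/\varepsilon\le N^2\le D_{C'\ell}^{\,c}$ for a large absolute integer $C'$. Apply (b) at degree $\ell$ and (a) at degree $C'\ell$. ∎

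### A.5 Proof of Proposition 3.4

**Part (a).** The minimiser is $T(P)(x)=\mathbb E_P[b\mid x]/\mathbb E_P[a\mid x]$. Take $f_\pm\in\mathcal F$ with laws $P_\pm$, and put $Q_\pm=(1-\varepsilon)P_\pm+\varepsilon P_\mp$. These are admissible in both models.

At each $x$, $T(Q_\pm)$ is a weighted average of $T(P_+)$ and $T(P_-)$. For the sign with the smaller value of $\mathbb E_{P_\pm}[a\mid x]$, the contaminating component has weight at least $\varepsilon$. So, pointwise,
$$|T(Q_+)-T(P_+)|+|T(Q_-)-T(P_-)|\ge\varepsilon|T(P_+)-T(P_-)|.$$
If the worst-case bias is $\beta$, integration gives $4\beta\ge\varepsilon(\|f_+-f_-\|_1-2\beta)$. The claim follows since $\varepsilon<1/2$.

**Part (b).** Write $c_0=R+\sigma$ for the threshold, and put
$$A=\mathbb E_P[W(y)xx^\top],\qquad\theta_\infty=A^{-1}\mathbb E_P[x\{yW(y)-\sigma^2W'(y)\}].$$
For a unit vector $v$, two applications of Cauchy–Schwarz give
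$$v^\top Av\ge\frac{(\mathbb E|\langle v,x\rangle|)^2}{\mathbb E_{P_f}[1/W(y)]}-\mathbb E[\eta\langle v,x\rangle^2]\ge\frac1\pi-\sqrt3\,\varepsilon.$$
So $\|A^{-1}\|\le C$ for $\varepsilon\le\varepsilon_0$. By (1) and the law of large numbers, the posterior mean converges to $\theta_\infty$.

By Stein's identity, $W(y)(y-\langle\theta,x\rangle)-\sigma^2W'(y)$ has conditional mean zero on clean data. For every $y$, its modulus is at most $3c_0/2+|\langle\theta,x\rangle|$. Therefore
$$|v^\top A(\theta_\infty-\theta)|\le\mathbb E\big[\eta\,|\langle v,x\rangle|\,(3c_0/2+|\langle\theta,x\rangle|)\big]\le C\varepsilon(R+\sigma).\qquad∎$$

### A.6 Proof of Proposition 3.5

Extend $\varphi$ by the products $\varphi_i\varphi_j$. The extended summary has a pair $f,f'$ at distance at least $\beta/2$ that is confusable at level $\varepsilon/2$. Mix each of the two contaminated laws with $P_f$, giving the latter weight $\varepsilon/2$. We obtain $\varepsilon$-contaminations $P$ of $P_f$ and $P'$ of $P_{f'}$ under which $\varphi$ has the same mean and covariance. Both dominate a measure with an everywhere positive density.

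Discard coordinates of $\varphi$ until $1$ and the remaining $N'$ coordinates are linearly independent. If $N'=0$, the sum is constant and the final step below applies directly. Otherwise, the partial derivatives of $\varphi$, over all points, span $\mathbb R^{N'}$, because the domain is connected. The sum of $N'$ copies of $\varphi$ is therefore a submersion at some interior point. So its law has a non-zero absolutely continuous component under both $P$ and $P'$.

We now use Prokhorov's theorem in its multivariate form (Bally and Caramellino, 2016). It states that normalised sums of i.i.d. vectors with finite non-singular covariance converge in total variation to a Gaussian, provided that some finite sum has such a component. The two limits agree. Hence the laws of $\sum_{i\le n}\varphi(x_i,y_i)$ under $P$ and $P'$ are at total variation distance $o(1)$.

No estimate can be at distance less than $\beta/4$ from both $f$ and $f'$. The two error probabilities therefore sum to at least $1-o(1)$. ∎
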